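# Logarithmic Certificates and Worst-Case Sharpness for Entropic Self-Transport Scores

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schubr's pointwise certificate for the score of an inexact Gaussian self-scaling grows like the reciprocal of the local kernel mass $v$. The example showing that some dependence on $v$ is needed grows only like $\sqrt{\log(1/v)}$. We find the true dependence when all row masses are accurate to a relative tolerance $\delta$. With $\ell=\log(1/v^2)$ and bandwidth $\varepsilon$, a computable certificate of order $\delta\varepsilon^{-1/2}\ell^{3/2}/\log\ell$ holds for all sites, weights and dimensions. We determine the worst-case error asymptotically as $\ell\to\infty$, uniformly in $0<\delta\le1$. For small tolerances its leading constant is $2/(3\sqrt3)$ when the dimension is unrestricted, and exactly half as large in every fixed dimension. The main tool is a Poisson moment bound for scaling errors. It also shows that the worst entrywise condition number of doubly stochastic scaling, over nonnegative positive semidefinite $N\times N$ matrices, is asymptotic to $\log N/(2\log\log N)$.

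**Keywords:** entropic self-transport; symmetric scaling; a posteriori bounds; condition numbers; exchangeable pairs.

## 1 Introduction

Solvers for symmetric kernel scaling are commonly stopped once every row mass is close to one. Schubr [1] showed how to turn a row residual into a bound on the error of the resulting spatial score. That certificate divides by the kernel mass $v$ at the query point, and it gives no information once $v$ falls below the residual. A two-site example [1, Section 2.2] shows that a row tolerance $\delta$ and a bandwidth $\varepsilon$ cannot by themselves control the score. However, the error in that example is only of order $\delta\sqrt{\log(1/v)/\varepsilon}$. How much can a small local mass really amplify a row tolerance?

Neither rate is correct. We first prove that scaling errors have Poisson tails for every nonnegative positive semidefinite matrix. This gives the asymptotically exact entrywise condition number, and an explicit score certificate that is polylogarithmic in $1/v$ and always finite. We then find the asymptotically best certificate that can be formed from the tolerance, the bandwidth and the local mass. It is the same in all fixed dimensions. Allowing the dimension to grow has the same effect as doubling the tolerance.

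### 1.1 Relation to existing work

The setting, and the use of kernel energy to bound point values, come from [1]. The residual there is a mean square, for which the factor $1/v$ is necessary [1, Theorem 3.1]. We use the largest row error, as in Corollary 2.2 and Section 2.2 of that paper. Both residuals are read from the same vector of row masses.

Cheng and Landa [2, Lemma 3.3] compare approximate scalings of a positive semidefinite matrix in Euclidean norm, assuming bounds on the factors. The entrywise stability bound of Landa [3, Lemma 9] and the inverse bounds of Hillar, Lin and Wibisono [4] depend on a lower bound for the matrix entries. Kwok, Lau and Ramachandran [5] control scaling factors to order $\delta\log N$ divided by a spectral gap, and He [6] obtains polynomial distortion bounds under spectral conditions. The barycentric certificate in [7, Proposition H.10] uses the same kind of residual as ours, with a constant involving the support diameter and a Hilbert-metric contraction coefficient. Our bounds involve none of these quantities.

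The linearized operator $I+P$ appears in Wormell and Reich [8] and Mordant [9]. Routine interpolation in the series $(I+P)^{-1}=\frac12\sum_k((I-P)/2)^k$ bounds its inverse by $O(\log N)$ in maximum norm; we obtain the exact order and constant. Our moment argument adapts the exchangeable-pair method of Chatterjee [10] to the sum of the pair. We also use three known devices: the logarithmic bound on Gaussian mixture scores, as in Jiang and Zhang [11]; Gilardoni's lower bound on symmetrized entropy [12]; and a covering argument from kernel regression [13]. The versions needed here are proved below.

## 2 A logarithmic residual certificate

Let $p$ be a positive probability vector of length $N$. Call $K$ *admissible* if it is symmetric and positive semidefinite, with nonnegative entries and positive diagonal. Products and quotients of vectors are entrywise. Put $(K_pz)_i=\sum_jK_{ij}p_jz_j$ and $\|z\|_K^2=\sum_ip_iz_i(K_pz)_i$. For positive $z$, define

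$$
m(z)=z\,K_pz,\qquad M_z=\|z\|_K^2,\qquad p^z=\frac{p\,m(z)}{M_z},\qquad P_z(i,j)=\frac{K_{ij}p_jz_j}{(K_pz)_i}. \tag{1}
$$

Then $p^z$ is a probability vector, $P_z$ is stochastic, and $\operatorname{diag}(p^z)P_z$ is symmetric positive semidefinite.

For every positive $\omega$, the equation $m(z)=\omega$ has exactly one positive solution, and that solution is smooth in $\omega$. Indeed, as in [1], it is the critical point of $\frac12\|z\|_K^2-\sum_ip_i\omega_i\log z_i$, which has compact sublevel sets and a positive definite Hessian. The exact scaling $a$ is the solution of $m(a)=1$. For a positive candidate $b$, put

$$
\delta(b)=\frac12\log\frac{\max_im_i(b)}{\min_im_i(b)}. \tag{2}
$$

This residual ignores the scale of $b$. We call $b$ *centered* if it has been rescaled so that $\|\log m(b)\|_\infty=\delta(b)$.

**Theorem 2.1 (Poisson moment bound).** *Let $\lambda\ge0$.*

1. *Let $q$ be a positive probability vector and $P$ a stochastic matrix with $\operatorname{diag}(q)P$ symmetric positive semidefinite. If $\|(I+P)u\|_\infty\le1$, then*
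$$
\sum_iq_i\cosh(2\lambda u_i)\le\exp(\lambda+e^\lambda-1). \tag{3}
$$

2. *Let $K$ be admissible, $\delta>0$, $\|\log m(b)\|_\infty\le\delta$, and $U=\log(b/a)$. Then, for $z\in\{a,b\}$,*
$$
\sum_ip_i^z\cosh(2\lambda U_i/\delta)\le\exp(2\delta+\lambda+e^\lambda-1). \tag{4}
$$

*Proof.* Let $(X,Y)$ have the exchangeable law $q_iP(i,j)$. Put $S=u_X+u_Y$ and $D=u_X-u_Y$, so that $|\mathbb E[S\mid X]|\le1$. Write
$$
Z(\lambda)=\mathbb E\cosh(2\lambda u_X),\qquad \phi(\lambda)=\mathbb E\cosh(\lambda S).
$$
Since $D=2u_X-S$, conditional Jensen gives $\mathbb Ee^{\pm\lambda D}\ge e^{-\lambda}\mathbb Ee^{\pm2\lambda u_X}$. Positive semidefiniteness gives
$$
\mathbb E\cosh(\lambda S)-\mathbb E\cosh(\lambda D)=2\,\mathbb E[\sinh(\lambda u_X)\sinh(\lambda u_Y)]\ge0.
$$
Hence
$$
Z(\lambda)\le e^\lambda\phi(\lambda). \tag{5}
$$
Next, $S\sinh(\lambda S)\ge0$, and $2\sinh(\lambda S)\cosh(\lambda D)=\sinh(2\lambda u_X)+\sinh(2\lambda u_Y)$. By exchangeability,
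$$
\phi'(\lambda)\le\mathbb E[S\sinh(\lambda S)\cosh(\lambda D)]=\mathbb E[S\sinh(2\lambda u_X)]\le Z(\lambda).
$$
Thus $\phi'\le e^\lambda\phi$ and $\phi(0)=1$, so $\phi(\lambda)\le\exp(e^\lambda-1)$. Together with (5), this proves (3).

For the second part, define $b_t$ by $m(b_t)=m(b)^t$ for $0\le t\le1$, so that $b_0=a$ and $b_1=b$. Set $u_t=\delta^{-1}\partial_t\log b_t$. Differentiation gives
$$
(I+P_{b_t})u_t=\delta^{-1}\log m(b),\qquad U/\delta=\int_0^1u_t\,dt. \tag{6}
$$
Also $p^{b_s}\le e^{2\delta}p^{b_t}$ for $s,t\in[0,1]$. Apply (3) to each $u_t$ and use the convexity of $\cosh$. □

**Corollary 2.2 (Entrywise condition number).** *Let $p_i=1/N$. Let $\kappa_N$ be the supremum of $\|\log(b/a)\|_\infty/\|\log m(b)\|_\infty$ over admissible $N\times N$ matrices and candidates with $0<\|\log m(b)\|_\infty\le1$. Then*
$$
\kappa_N\le\inf_{\lambda>0}\frac{\log(2N)+1+\lambda+e^\lambda}{2\lambda},\qquad \kappa_N\sim\frac{\log N}{2\log\log N}. \tag{7}
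$$
*The maximum of $\|(I+P)^{-1}\|_{\infty\to\infty}$ over symmetric positive semidefinite stochastic $N\times N$ matrices has the same asymptotic value.*

*Proof.* For the upper bounds, retain one term in (4) or (3), and then take $e^\lambda=\log N/\log\log N$.

For the lower bounds, put $Q=\lceil\log N\rceil$ and $n=\lfloor\log N/(2\log Q)\rfloor-1$. Let $L$ be the positive definite tridiagonal matrix on $\{0,\dots,n\}$ with diagonal entries $2$ and adjacent entries $1$. Put $\nu_j=Q^j$ and $N_j=\nu_j(L\nu)_j$. For large $N$, these integers have sum at most $8Q^{2n}\le N$. Form $K$ by repeating index $j$ of $L$ exactly $N_j$ times and appending an identity block to reach size $N$.

The exact scaling equals $\sqrt N\,\nu_j/N_j$ on copies of $j$. The symmetric matrix $P_a$ therefore moves from a copy of $j$ to the copies of $k$ with probability $L_{jk}\nu_k/(L\nu)_j$. This probability is $1-O(1/Q)$ for $k=\min(j+1,n)$. Let $u=(-1)^j(n-j)$ on copies of $j$, and $u=0$ on the appended block. Then
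$$
\|u\|_\infty=n,\qquad \|(I+P_a)u\|_\infty\le1+O(n/Q)=1+o(1).
$$
This proves the lower bound for the inverse. For $\kappa_N$, take $b=ae^{\beta u}$ and let $\beta\downarrow0$. □

### 2.1 Gaussian score bounds without a denominator

Let $K$ be the Gram matrix of $k_\varepsilon(x,y)=\exp(-\|x-y\|^2/(2\varepsilon))$ at sites $x_i\in\mathbb R^d$. Define the extension, the score and the *depth* by
$$
v_z(x)=\sum_ip_iz_ik_\varepsilon(x,x_i),\qquad s_z=2\nabla\log v_z,\qquad \ell_z(x)=\log\frac{M_z}{v_z(x)^2}. \tag{8}
$$
The last two do not depend on the scale of $z$. The reproducing property gives $|v_z(x)|\le\|z\|_K$, so $\ell_z\ge0$. Since $v_a(x_i)\ge p_ia_i=p_i/v_a(x_i)$, we also have $\ell_a(x_i)\le\log(1/p_i)$.

**Theorem 2.3 (Logarithmic score certificate).** *Let $\delta>0$, $\delta(b)\le\delta$, and $\min\{\ell_a(x),\ell_b(x)\}\le\ell$. For every $\lambda>0$,*
$$
\|s_a(x)-s_b(x)\|\le\frac{2\delta}{\lambda\sqrt\varepsilon}\left(\frac B3\right)^{3/2},\qquad
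B=\Big(1+\frac{2\delta}\lambda\Big)\big(\ell+\lambda+e^\lambda+2\delta+1\big). \tag{9}
$$

The choice $\ell=\ell_b(x)$ is computable at every query. At equally weighted sites one may use $\ell=\log N$. For example, if $N\le10^6$ and $\delta\le10^{-3}$, then $\lambda=2$ bounds the error at every site by $23\,\delta/\sqrt\varepsilon$, whatever the dimension and geometry.

In the proofs we rescale space so that $\varepsilon=1$, center $b$, and write $U=\log(b/a)$. For a fixed query $x$, let
$$
\pi_z(i)=\frac{p_iz_ik_1(x,x_i)}{v_z(x)},\qquad \pi_z[f]=\sum_i\pi_z(i)f_i.
$$
Then $s_z(x)=2\sum_i\pi_z(i)(x_i-x)$, and $\pi_b$ is proportional to $\pi_ae^U$. Define
$$
\Psi(\tau)=4\max_{0\le y\le1}\,y\tanh\frac{\tau(1-y^2)}4. \tag{10}
$$
This function is continuous and increasing, and $\Psi(c\tau)\le c\Psi(\tau)$ for $c\ge1$. It satisfies $\Psi(\tau)\sim2\tau/(3\sqrt3)$ at zero and $\Psi(\tau)\to4$ at infinity.

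**Lemma 2.4.** *Take $\delta,\ell$ as in Theorem 2.3. Suppose that a real vector $\xi$ and numbers $c\ge\lambda>0$ satisfy*
$$
2\pi_z[\cosh(\theta\xi+\lambda U/\delta)]\le e^{(\theta^2+\ell_z(x)+c)/2}\qquad(\theta\in\mathbb R,\ z\in\{a,b\}). \tag{11}
$$
*Put $B=(1+2\delta/\lambda)(\ell+c)$, $\Delta=|\pi_b[\xi]-\pi_a[\xi]|$, and $T=\frac12\|\pi_b-\pi_a\|_1$. Then*
$$
\Delta\le\frac\delta\lambda\left(\frac B3\right)^{3/2}. \tag{12}
$$
*If $T>0$ and $B'=B+2\log(1/T)$, then also*
$$
2\Delta\le\sqrt{B'}\,\min\{4T,\ \Psi(\delta B'/\lambda)\}. \tag{13}
$$

*Proof.* We first compare the two depths at $x$. We have $M_a=1$, $|\log M_b|\le\delta$, and $v_a/v_b=\pi_b[e^{-U}]$. Jensen's inequality and (11) at $\theta=0$ give
$$
\ell_a-\ell_b\le\delta+2\pi_b[|U|]\le\delta+\frac\delta\lambda(\ell_b+c)\le\frac{2\delta}\lambda(\ell_b+c).
$$
The same holds with $a$ and $b$ exchanged. Hence $\ell_z+c\le B$ for both values of $z$.

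Change the sign of $\xi$ if necessary so that $\Delta=\pi_b[\xi]-\pi_a[\xi]$. Put
$$
\bar\pi=\frac{\pi_a+\pi_b}2,\qquad g=\frac{|\pi_b-\pi_a|}{2\bar\pi}\in[0,1),\qquad W=\theta\xi+\lambda U/\delta.
$$
Then $\bar\pi[g]=T$ and $2\bar\pi[\cosh W]\le e^{(\theta^2+B)/2}$. Since $U$ differs from $\log(\pi_b/\pi_a)$ by a constant, $\pi_b[U]-\pi_a[U]=4\bar\pi[g\operatorname{artanh}g]$. Therefore
$$
\theta\Delta+\frac{4\lambda}\delta\,\bar\pi[g\operatorname{artanh}g]=\pi_b[W]-\pi_a[W]\le2\bar\pi[g|W|]. \tag{14}
$$

Use $\operatorname{artanh}g\ge g$ and complete the square to get $\theta\Delta\le\delta\bar\pi[W^2]/(4\lambda)$. The function $s\mapsto\cosh\sqrt s$ is convex, so $\bar\pi[W^2]^{1/2}\le(\theta^2+B)/2$. Taking $\theta=\sqrt{B/3}$ gives (12).

For (13), the probability vector $\bar\pi g/T$ is at most $\bar\pi/T$. Jensen's inequality thus gives
$$
\bar\pi[g|W|]\le T\log\frac{\bar\pi[e^{|W|}]}T\le\frac T2(\theta^2+B'),\qquad
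\bar\pi[g\operatorname{artanh}g]\ge T\operatorname{artanh}T.
$$
Substituting these in (14) with $\theta=\Delta/(2T)$ yields
$$
\theta^2+\frac{4\lambda}\delta\operatorname{artanh}T\le B'.
$$
Thus $y=\theta/\sqrt{B'}$ lies in $[0,1]$, and $T\le\tanh(\delta B'(1-y^2)/(4\lambda))$. Since $2\Delta=4Ty\sqrt{B'}$, both bounds in (13) follow. □

*Proof of Theorem 2.3.* Let $\mathbf e$ be a unit vector and $\xi_i=\langle\mathbf e,x_i-x\rangle$. For a positive vector $f$, completing the square in the Gaussian gives
$$
\pi_z[e^{\theta\xi}f]=e^{\theta^2/2}\,\frac{v_{zf}(x+\theta\mathbf e)}{v_z(x)}
\le e^{(\theta^2+\ell_z(x))/2}\Big(\sum_ip_i^zf_i^2\Big)^{1/2}. \tag{15}
$$
The inequality uses $v_{zf}\le\|zf\|_K$ and
$$
\|zf\|_K^2=M_z\sum_{i,j}p_i^zP_z(i,j)f_if_j\le M_z\sum_ip_i^zf_i^2.
$$
Apply (15) to $(\theta,e^{\lambda U/\delta})$ and $(-\theta,e^{-\lambda U/\delta})$, and add. By concavity of the square root and (4), condition (11) holds with $c=\lambda+e^\lambda+2\delta+1$. Now use (12) and maximize over $\mathbf e$. □

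### 2.2 Periodic kernels

**Proposition 2.5.** *Theorem 2.3 holds for the periodic Gaussian kernel on $\mathbb T^d$, with $\ell_z(x)=\log(k_\varepsilon(x,x)M_z/v_z(x)^2)$.*

*Proof.* Define $\pi_z$ on the lifted sites $x_i+\mathbb Z^d$, and extend $U$ and $f$ periodically. All sums in Lemma 2.4 converge absolutely, and the identity in (15) is unchanged. The evaluation bound becomes $v_{zf}\le k_\varepsilon(x,x)^{1/2}\|zf\|_K$, which accounts for the modified depth. □

Consider the iid model of [1], with a positive $C^3$ density, the integral-one kernel, $\varepsilon\to0$, and $N\varepsilon^d/\log N\to\infty$. By [1, Lemmas 3.2 and 3.4], $v_a$ is bounded below by a positive constant with probability tending to one. On that event $\ell_a\le\frac d2\log(1/\varepsilon)+O(1)$, so all candidates with $\delta(b)\le1$ satisfy
$$
\sup_x\|s_a(x)-s_b(x)\|\le C\,\delta(b)\,\varepsilon^{-1/2}\log^{3/2}(1/\varepsilon). \tag{16}
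$$
For the mean-square residual, the sharp amplification is $\varepsilon^{-d/4-1/2}$ [1, Theorem 3.1]. Measuring the largest row error removes the dimension from the exponent.

## 3 Sharp worst-case accuracy at small kernel mass

Define
$$
\Omega_d(\delta,\ell)=\sup\big\{\sqrt\varepsilon\,\|s_a(x)-s_b(x)\|:\ \delta(b)\le\delta,\ \ell_b(x)\le\ell\big\}. \tag{17}
$$
The supremum runs over finite weighted configurations in $\mathbb R^d$, bandwidths, candidates and queries. Put $\Omega_\infty=\sup_d\Omega_d$. After division by $\sqrt\varepsilon$, these are the smallest valid certificates based on $\delta$ and $\ell$, with and without knowledge of the dimension.

**Theorem 3.1.** *As $\ell\to\infty$, the following hold uniformly in $0<\delta\le1$, with $\Psi$ as in (10).*

1. *In unrestricted dimension,*
$$
\Omega_\infty(\delta,\ell)=(1+o(1))\,\sqrt\ell\;\Psi\!\left(\frac{\delta\ell}{\log\ell}\right). \tag{18}
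$$

2. *For every fixed $d\ge1$,*
$$
\Omega_d(\delta,\ell)=(1+o(1))\,\sqrt\ell\;\Psi\!\left(\frac{\delta\ell}{2\log\ell}\right). \tag{19}
$$

*In particular, if $\delta\ell/\log\ell\to0$, then*
$$
\Omega_\infty\sim\frac2{3\sqrt3}\,\frac{\delta\,\ell^{3/2}}{\log\ell},\qquad
\Omega_d\sim\frac1{3\sqrt3}\,\frac{\delta\,\ell^{3/2}}{\log\ell}.
$$
*If $\delta\ell/\log\ell\to\infty$, both are asymptotic to $4\sqrt\ell$.*

The value $4\sqrt\ell$ represents a complete loss of information: (15) with $f=1$ and Jensen's inequality already give $\sqrt\varepsilon\|s_z\|\le2\sqrt{\ell_z}$ for every positive $z$. A row tolerance is therefore informative up to order $\log\ell/\ell$. By comparison, a row tolerance guarantees the denominator condition of [1] only up to order $e^{-\ell/2}$.

We first establish the additional estimate available in fixed dimension, then the upper bounds, and finally the witnesses. Throughout, $\varepsilon=1$.

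### 3.1 A two-step maximum principle in fixed dimension

Fix $0<\gamma<1$. Constants in this subsection depend only on $d$ and $\gamma$.

**Lemma 3.2.** *For positive $z$ and a nonempty index set $A$, put $v_A=\sum_{j\in A}p_jz_jk_1(\cdot,x_j)$. For every $x\in\mathbb R^d$,*
$$
\sum_{j\in A}\frac{p_jz_j}{v_A(x_j)}\,e^{-\gamma\|x_j-x\|^2/2}\le C. \tag{20}
$$

*Proof.* Partition $\mathbb R^d$ into congruent cubes of diameter one. At a site of $A$, the value $v_A$ is at least $e^{-1/2}$ times the total weight $\sum p_jz_j$ of the sites of $A$ in the same cube. A cube at distance $r$ from $x$ therefore contributes at most $e^{1/2-\gamma r^2/2}$. Sum over the cubes. □

**Lemma 3.3.** *If $z>0$, $\mu\ge1$ and $\|(I+P_z)u\|_\infty\le1$, then for every $i$,*
$$
|u_i|\le Ce^{(1+\gamma)\mu/2}+\frac{\ell_z(x_i)}{2\mu}. \tag{21}
$$

*Proof.* Let $i_0$ maximize $|u_i|-\ell_z(x_i)/(2\mu)$. Since $\ell_z\ge0$, it suffices to show $|u_{i_0}|\le Ce^{(1+\gamma)\mu/2}$. We may assume $u_{i_0}=2t$ with $t\ge1$.

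Divide the indices into the classes $\{u>t\}$, $\{u<-t\}$ and $\{|u|\le t\}$. Write $A(i)$ for the class of $i$, and put
$$
h_i=P_z(i,A(i))=\frac{v_{A(i)}(x_i)}{v_z(x_i)}\in(0,1].
$$
Run the chain $P_z$ for three steps, $I_0=i_0,I_1,I_2,I_3$, and set
$$
Z_k=x_{I_{k+1}}-x_{I_k},\qquad D_k=\log\frac{v_z(x_{I_{k+1}})}{v_z(x_{I_k})},\qquad H_k=-\log h_{I_k}.
$$
We will bound $\mathbb E[D_0+D_1]$ from both sides.

For $k=0,1,2$, let $\zeta_k=\frac{1-\gamma}2\|Z_k\|^2+H_{k+1}-D_k$. Applying (20) to each class gives
$$
\mathbb E[e^{\zeta_k}\mid I_k=i]=\sum_j\frac{p_jz_j}{v_{A(j)}(x_j)}\,e^{-\gamma\|x_j-x_i\|^2/2}\le C.
$$
In particular $\mathbb E\zeta_k^+\le C$. Note also that $-D_k\le\zeta_k$.

Put $Y_k=(-1)^ku_{I_k}$. The hypothesis on $u$ gives $\mathbb EY_k\ge2t-k$, while the choice of $i_0$ gives
$$
Y_k-2t\le-\frac1\mu\sum_{j<k}D_j\le\sum_{j<k}\zeta_j^+. \tag{22}
$$
Taking expectations in the first inequality at $k=2$ yields
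$$
\mathbb E[D_0+D_1]\le2\mu. \tag{23}
$$

By (22), $\mathbb E(Y_k-2t)^+\le C$ for $k\le3$. Since $\mathbb E(Y_k-2t)\ge-3$, the negative part also has expectation at most $C$. By Markov's inequality, the event $\mathcal G=\{Y_1,Y_2,Y_3>t\}$ has probability at least $1-C/t$. On $\mathcal G$ the chain changes class at each step, so $\mathbb Eh_{I_k}\le\mathbb P(\mathcal G^c)\le C/t$ for $k=0,1,2$. Thus $\eta_k=\log t-H_k$ satisfies $\mathbb Ee^{\eta_k}\le C$ for these $k$.

Finally, put $\chi=H_0+D_0-\frac12\|Z_0\|^2-\langle Z_0,Z_1\rangle$. Expanding $\|Z_0+Z_1\|^2$ shows that
$$
\mathbb E\big[e^\chi\mathbf 1\{I_2\in A(i_0)\}\,\big|\,I_1\big]=\sum_{j\in A(i_0)}\frac{p_jz_jk_1(x_{i_0},x_j)}{v_{A(i_0)}(x_{i_0})}=1.
$$
Consequently
$$
\Xi=\zeta_0^++\zeta_1^++\eta_0^++\eta_1^++\eta_2^++\chi^+\mathbf 1_{\mathcal G}
$$
has expectation at most $C$. Let $\mathcal E=\frac12(\|Z_0\|^2+\|Z_1\|^2)$. On $\mathcal G$,
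$$
(1+\gamma)\mathcal E\ge\tfrac\gamma2\|Z_0\|^2+\langle Z_0,Z_1\rangle=H_0+H_1-\zeta_0-\chi\ge2\log t-\Xi,
$$
and hence
$$
D_0+D_1=(1-\gamma)\mathcal E+H_1+H_2-\zeta_0-\zeta_1\ge\frac4{1+\gamma}\log t-2\Xi.
$$
Off $\mathcal G$ we have $D_0+D_1\ge-\Xi$. Since $(\log t)/t$ is bounded,
$$
\mathbb E[D_0+D_1]\ge\frac4{1+\gamma}\log t-C.
$$
Comparison with (23) gives $t\le Ce^{(1+\gamma)\mu/2}$. □

### 3.2 Nonlinear upper bounds

*Proof of Theorem 3.1, upper bounds.* Suppose that (11) holds with $\lambda$ of order $\log\ell$ and $c=o(\ell)$. We claim that, uniformly in $0<\delta\le1$,
$$
2\Delta\le(1+o(1))\sqrt\ell\,\Psi(\delta\ell/\lambda). \tag{24}
$$
Here $B\sim\ell$. If $\delta\le1/\ell$, then $\delta\ell/\lambda\to0$, and the claim follows from (12). If $\delta>1/\ell$, the right side of (24) tends to infinity. When $T\le1/\ell$, the first bound in (13) gives $\Delta=o(1)$, with $\Delta=0$ if $T=0$. When $T>1/\ell$, we have $B'\sim\ell$, and the second bound in (13) gives the claim.

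For part (1), the proof of Theorem 2.3 supplies (11) with $\lambda=\log(\ell/\log\ell)$ and $c=o(\ell)$. Then (24) gives the upper bound in (18).

For part (2), fix $0<\gamma<1$ and set
$$
\lambda=\frac{2\log\ell}{1+2\gamma},\qquad \mu=\lambda+1,\qquad \Lambda=Ce^{(1+\gamma)\mu/2},
$$
with $C$ from (21). Then $\mu\Lambda=o(\ell)$. Along the path (6) we have $v_{b_t}(x_i)=m_i(b)^t/b_{t,i}$ and $|\partial_t\log M_{b_t}|\le\delta$. Hence
$$
|\partial_t\ell_{b_t}(x_i)|\le\delta\,(3+2|u_{t,i}|).
$$
By Lemma 3.3, $F(t)=3+2\Lambda+\ell_{b_t}(x_i)/\mu$ is at least $3+2|u_{t,i}|$. It follows that $|F'|\le F/\mu$, and so $F(t)\le e^{1/\mu}F(s)\le(\mu/\lambda)F(s)$ for $s,t\in[0,1]$. Integrating $2|u_{t,i}|\le F(t)$ and taking $s=0$ or $1$ gives
$$
\frac{2\lambda|U_i|}\delta\le\ell_z(x_i)+\mu(3+2\Lambda),\qquad z\in\{a,b\}. \tag{25}
$$

Let $\xi_i=\sqrt{1-\gamma}\,\langle\mathbf e,x_i-x\rangle$ for a unit vector $\mathbf e$. Then $|\theta\xi_i|\le\frac12\theta^2+\frac{1-\gamma}2\|x_i-x\|^2$. By (25),
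$$
2\pi_z[\cosh(\theta\xi+\lambda U/\delta)]\le2e^{(\theta^2+\ell_z(x)+\mu(3+2\Lambda))/2}\sum_i\frac{p_iz_i}{v_z(x_i)}\,e^{-\gamma\|x_i-x\|^2/2}.
$$
The sum is bounded by (20), so (11) holds with $\lambda\le c=o(\ell)$. Now (24) gives
$$
\Omega_d(\delta,\ell)\le(1+o(1))\,\frac{1+2\gamma}{\sqrt{1-\gamma}}\,\sqrt\ell\,\Psi\!\left(\frac{\delta\ell}{2\log\ell}\right).
$$
Let $\gamma\downarrow0$. □

### 3.3 Sharpness witnesses

The witnesses place a ladder of rapidly increasing weights on each side of the query. The scaling errors alternate in sign along a ladder. They nearly cancel in each row mass, but their size builds up toward the query.

Let $\alpha=2$ for fixed dimension and $\alpha=1$ for unrestricted dimension. Assume for now that $\tau=\delta\ell/(\alpha\log\ell)$ stays bounded. Fix $0<y<1$ and put
$$
R=y\sqrt\ell,\qquad n=\left\lfloor\frac{(1-y^2)\ell}{2\alpha\log\ell}\right\rfloor-1,\qquad \beta=\delta\Big(1-\frac1{\sqrt{\log\ell}}\Big). \tag{26}
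$$
Then $n\beta/2\sim\tau(1-y^2)/4$. On the states $(\sigma,j)\in\{\pm1\}\times\{0,\dots,n\}$, define
$$
\nu_{\sigma,j}=\ell^{\alpha j},\qquad U_{\sigma,j}=\sigma(-1)^j(n-j)\beta,\qquad \nu^\pm=\nu e^{\pm U/2}.
$$

**Lemma 3.4.** *Let $G$ be a symmetric matrix on these states, with entries in $[0,2]$ and positive diagonal. Consider the chain obtained by normalizing the rows of $G\operatorname{diag}(\nu)$. Suppose that it moves from $(\sigma,j)$ to $(\sigma,\min(j+1,n))$ with probability $1-O(1/\ell)$, uniformly in the state. Then, for large $\ell$,*
$$
\left\|\log\frac{\nu^+\,G\nu^+}{\nu^-\,G\nu^-}\right\|_\infty<\delta,\qquad R^2+\log\langle\nu^+,G\nu^+\rangle<\ell. \tag{27}
$$

*Proof.* Start the chain at any state, and let $S$ be the sum of the values of $U$ before and after one step. The corresponding entry of the logarithm in (27) is
$$
\log\frac{\mathbb Ee^{S/2}}{\mathbb Ee^{-S/2}}=\int_{-1/2}^{1/2}\frac{\mathbb E[Se^{tS}]}{\mathbb Ee^{tS}}\,dt.
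$$
We have $|S|\le\beta$ for the designated move and $|S|\le2n\beta$ for all moves. Under each tilted law, the other moves have total probability $O(e^{2n\beta}/\ell)=O(1/\ell)$. The integral therefore has absolute value at most $\beta(1+O(1/\log\ell))<\delta$.

Since $U$ is bounded, $\langle\nu^+,G\nu^+\rangle=O(\ell^{2\alpha n})$. The second inequality follows from $R^2+2\alpha n\log\ell\le\ell-2\alpha\log\ell$. □

*Proof of Theorem 3.1, lower bounds.* Any two positive weight vectors $w^\pm$ on a set of sites define a scaling problem and a candidate. Namely, put
$$
M^-=\langle w^-,Kw^-\rangle,\qquad p=\frac{w^-\,Kw^-}{M^-},\qquad a=\frac{w^-}{p\sqrt{M^-}},\qquad b=\frac{w^+}{p\sqrt{M^-}}.
$$
Then $m(a)=1$, and
$$
m(b)=\frac{w^+\,Kw^+}{w^-\,Kw^-},\qquad \ell_b(0)=\log\frac{\langle w^+,Kw^+\rangle}{\big(\sum_iw_i^+k_1(0,x_i)\big)^2}. \tag{28}
$$
In each of the two cases we construct an instance with $\delta(b)\le\delta$, $\ell_b(0)\le\ell$, and
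$$
\|s_b(0)-s_a(0)\|\ge(1-o(1))\,4R\tanh(n\beta/2). \tag{29}
$$

*Fixed dimension.* It suffices to work on a line. Let $\alpha=2$ and $h=\sqrt{2\log\ell}$. Use the sites $\sigma(R+jh)$, with $G=K$ and $w^\pm=\nu^\pm$. On the same side of the origin,
$$
G_{(\sigma,j),(\sigma,k)}\,\nu_{\sigma,k}=\ell^{\,2j+1-(k-j-1)^2}.
$$
The term with target $(-\sigma,k)$ is at most $e^{-2R^2}$ times this one. Thus Lemma 3.4 applies. The site $R$ contributes at least $e^{-R^2/2}$ to the sum in (28), so (27) gives both constraints.

With $\omega_j=\ell^{2j-j^2}e^{-jhR}$, direct calculation gives
$$
s_b(0)=-s_a(0)=2\,\frac{\sum_j(R+jh)\,\omega_j\sinh(U_{1,j}/2)}{\sum_j\omega_j\cosh(U_{1,j}/2)}.
$$
Here $\omega_0=1$, $\sum_{j\ge1}(1+jh/R)\omega_j\to0$, and $|U_{1,j}|\le U_{1,0}=n\beta$. This proves (29).

*Unrestricted dimension.* Let $\alpha=1$. We realize the tridiagonal matrix $L$ from the proof of Corollary 2.2 as a limit of Gaussian configurations. For finite sets, write
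$$
[O,O']=\frac1{\sqrt{|O||O'|}}\sum_{x\in O,\,x'\in O'}k_1(x,x').
$$
This pairing is multiplicative under Cartesian products. In $\mathbb R^J$, with $r=\sqrt{\log J}$ and $r'=r+r^{-1/2}$, take
$$
A_0=\{0\},\qquad A_1=\{r\mathbf e_1,\dots,r\mathbf e_J\},\qquad A_2=\{r'\mathbf e_1,\dots,r'\mathbf e_J\}.
$$
A set of radius $\rho\in\{r,r'\}$ has pairing $\sqrt J\,e^{-\rho^2/2}$ with $A_0$. Two sets of radii $\rho,\rho'$ have pairing
$$
e^{-(\rho-\rho')^2/2}+(J-1)e^{-(\rho^2+\rho'^2)/2}.
$$
As $J\to\infty$, we have $r'-r\to0$ and $r'^2-r^2\to\infty$. Hence
$$
\big([A_i,A_k]\big)_{i,k}\longrightarrow\begin{pmatrix}1&1&0\\1&2&1\\0&1&1\end{pmatrix}.
$$
For $O_j=A_2^{\,j}\times A_1\times A_0^{\,n-j}\subset\mathbb R^{J(n+1)}$, it follows that
$$
[O_j,O_k]\to L_{jk},\qquad [\{0\},O_j]\to\mathbf 1\{j=0\}. \tag{30}
$$

Use all the points of the cells $\{\sigma R\}\times O_j$ as sites. Give each point of a cell the weights $w^\pm=|O_j|^{-1/2}\nu^\pm_{\sigma,j}$. Coordinate permutations within the $n+1$ factors preserve every cell and act transitively on it. Therefore $Kw^\pm$ is constant on each cell, with value $|O_j|^{-1/2}(G^J\nu^\pm)_{\sigma,j}$, where
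$$
G^J_{(\sigma,j),(\sigma',k)}=e^{-(\sigma-\sigma')^2R^2/2}\,[O_j,O_k].
$$
Thus $m(b)=(\nu^+\,G^J\nu^+)/(\nu^-\,G^J\nu^-)$ cell by cell, and $\langle w^+,Kw^+\rangle=\langle\nu^+,G^J\nu^+\rangle$. The cell $(\sigma,j)$ contributes $e^{-R^2/2}[\{0\},O_j]\,\nu^\pm_{\sigma,j}$ to $\sum_iw_i^\pm k_1(0,x_i)$.

Let $J\to\infty$ with all other parameters fixed. For the limiting matrix $G$, the available moves to $j-1,j,j+1$ on the same side have weights in the ratio $\ell^{-1}:2:\ell$. Changing sides costs a factor $e^{-2R^2}$. Thus Lemma 3.4 applies to $G$. By (30), only the cells with $j=0$ contribute at the origin in the limit, and their total contribution is $2e^{-R^2/2}\cosh(n\beta/2)$. The inequalities in (27) are strict, so both constraints hold for all large finite $J$. The first coordinate of $s_b(0)-s_a(0)$ tends to $4R\tanh(n\beta/2)$, which proves (29).

*Uniformity in $\delta$.* It is enough to consider sequences along which $\tau$ converges in $[0,\infty]$. For a finite limit, (26) and (29) give the lower bound
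$$
(1-o(1))\,4y\sqrt\ell\,\tanh\frac{\tau(1-y^2)}4.
$$
If the limit is positive, choose $y$ to attain the maximum in (10) there. If it is zero, choose $y=1/\sqrt3$. In both cases the bound is $(1-o(1))\sqrt\ell\,\Psi(\tau)$.

If $\tau\to\infty$, decrease $\delta$ so that $\tau$ equals a fixed $\tau_0$. Monotonicity in $\delta$ gives the lower bound $(1-o(1))\sqrt\ell\,\Psi(\tau_0)$. Since $\Psi(\tau_0)\uparrow4$ as $\tau_0\to\infty$, the proof is complete. □

## 4 Scope and conclusions

Under a uniform row tolerance, the worst amplification caused by a small kernel mass $v$ is of order $(\log(1/v))^{3/2}/\log\log(1/v)$. The certificate (9) has the optimal dimension-free leading constant at small tolerances, and Theorem 3.1 describes the whole transition to saturation.

The maximum residual is a stronger input than the mean-square residual of [1]. When the error is confined to a few light rows, the certificate of [1] can be smaller, so a solver should report the minimum of the two. Our lower bounds are worst-case statements over weighted configurations and candidates. They are not claims about typical samples or the iterates of a given algorithm. The constant in (18) is attained with a dimension that grows with $\ell$, and we do not determine how fast it must grow.
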